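# Exact Stochastic Flow Maps via a Meanflow Loss without Stopgrads

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps replace numerical integration with one or a few network calls. Meanflow and SGFlow learn them using stopgrads, and deleting the stopgrad from Meanflow is known to move the optimum away from the true map. We determine where it moves. For any interpolant with finite kinetic energy, and any product-form time density bounded above and away from zero, the optimum is the conditional mean of a Markov process with exactly the marginals of the interpolant. The loss thus defines an exact sampler, which a deterministic network can only average. We extend the loss to networks with a noise input, using one data sample and two Jacobian-vector products, and prove that its population optimum is this sampler. The excess loss bounds the squared maximum mean discrepancy between one-step samples and data, with no smoothness assumption on the data.

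We also find the price of determinism. With independent endpoints and time weights that vary by a factor $R$, the deterministic optimum loses variance of order at least $1/\log R$. If the flow map is $C^1$ with finite loss, the least variance lost over nondecreasing weights is $(2\ell^2+o(1))/\log R$ for an explicit length $\ell$.

## 1 Introduction

Flow models generate data by integrating a learned velocity (Lipman et al., 2022; Albergo et al., 2023). Consistency models and flow maps learn the integral itself, so that sampling takes few steps (Song et al., 2023; Boffi et al., 2024, 2025; Geng et al., 2025).

The simplest loss for this task asks the prediction of the model to change as little as possible along each interpolant path. It is the Meanflow loss with its stopgrad deleted. It is convex in the model and needs no teacher, inverse or nested call, but it is biased. Goldstein et al. (2026) show on a Gaussian example that the true flow map is not one of its stationary points, and that training recovers the mean while shrinking the variance. They conclude that correctness requires the stopgrad, and accept updates that are not the gradient of any objective. Later work proves that several stopgrad updates converge in function space (Shen et al., 2026; Nath et al., 2026). These works do not identify what the loss without stopgrads learns.

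We identify it, and find that the error in the generated distribution comes entirely from using a deterministic network. For networks with a noise input, we give a loss that

- equals the Meanflow loss without stopgrads whenever the network ignores its noise;
- uses no stopgrad, velocity estimate, inverse, adversary or nested call;
- is convex in the conditional law of the output;
- has an optimum that samples the data exactly in any number of steps;
- applies to any data with finite second moment, including discrete data.

The optimum does not follow the probability flow ODE. Under the conditions of Section 4 it approaches the ODE as the time weights grow steeper, and we find the sharp rate. All results concern population objectives.

| Method | No stopgrad | No velocity estimate | Exact law | Follows ODE |
|---|---|---|---|---|
| Meanflow (Geng et al., 2025) | ✗ | ✓ | ✓ | ✓ |
| SGFlow (Goldstein et al., 2026) | ✗ | ✗ | ✓ | ✓ |
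| Self-distillation, no stopgrad (Boffi et al., 2025) | ✓ | ✗ | ✓ | ✓ |
| Distributional diffusion (De Bortoli et al., 2025) | ✓ | ✓ | ✓ | ✗ |
| Meanflow, no stopgrad | ✓ | ✓ | ✗ | in the steep limit |
| **This work** | ✓ | ✓ | ✓ | in the steep limit |

**Table 1: Comparison of objectives.** A velocity estimate is a learned velocity fed back into the loss. The last two columns describe one-step sampling at the population solution.

## 2 Background

An interpolant is a random path $(X_t)_{t\in[0,1]}$ in $\mathbb R^d$ from noise $X_0$ to data $X_1$. The usual choice is $X_t=(1-t)X_0+tX_1$. Write $q_t$ for the law of $X_t$ and $v(t,x)=\mathbb E[\dot X_t\mid X_t=x]$ for the velocity. When $v$ is regular, its flow map $f^*(t,u,\cdot)$ carries $q_t$ to $q_u$ and solves

$$\partial_tf^*+(\partial_xf^*)v=0,\qquad f^*(u,u,x)=x.\tag{1}$$

**Background on the loss without stopgrads.** For a model $f=x+(u-t)\tilde f$, let $\dot f=\partial_tf+(\partial_xf)\dot X_t$ be its derivative along the path. The Meanflow residual is $-\dot f$. Conditioning on $X_t$ gives

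$$\mathbb E|\dot f|^2=\mathbb E|\partial_tf+(\partial_xf)v|^2+\mathbb E|(\partial_xf)(\dot X_t-v)|^2.\tag{2}$$

The last term causes the bias. Meanflow avoids it by not differentiating through model derivatives, and SGFlow subtracts an estimate of it. We keep it.

Let the time distribution $q(t,u)$ have density $w(t)p(u)$ on $\{t<u\}$. It may also put mass on the diagonal $t=u$, where (2) is the flow matching loss. The uniform distribution on the triangle has this form. Define

$$\mathcal L_{\rm nosg}[f]=\mathbb E_{q(t,u)}\mathbb E|\dot f|^2,\qquad L_u[f]=\int_0^uw(t)\,\mathbb E|\dot f|^2\,dt.$$

**Assumption A.** The paths of $X$ are absolutely continuous, $\mathbb E|X_0|^2<\infty$, and $A:=\mathbb E\int_0^1|\dot X_t|^2dt<\infty$. The functions $w,p$ are measurable, bounded, and bounded away from zero. Any diagonal mass has a bounded density in $t$.

This assumption is in force throughout. It does not require densities for the $q_t$, independent endpoints, or a well-posed ODE. For a fixed $u$ we write

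$$G(t)=\int_t^u\frac{dr}{w(r)},\qquad \gamma(t)=w(t)G(t).$$

## 3 Method

We begin with what a deterministic network learns.

> **Theorem 1.** Under Assumption A, there is a Markov process $(Y_t)_{t\in[0,1]}$, determined by $w$ and the law of $X$, with the following properties. Write $K_{t,u}$ for its transition kernels and $\bar f(t,u,x)=\int y\,K_{t,u}(x,dy)$.
>
> 1. $Y_t\sim q_t$ for every $t$.
> 2. Fix $u$. If $f_n$ is a minimizing sequence for $L_u$ among $C^1$ maps that equal $x$ at $t=u$, then
> $$\sup_{t\le u}\mathbb E|f_n(t,u,X_t)-\bar f(t,u,X_t)|^2\to0.$$
> 3. If $\tilde f_n$ is a minimizing sequence for $\mathcal L_{\rm nosg}$ among $C^1$ maps, then the integral over $u$ of this supremum tends to zero, whatever the diagonal mass.

The proof is in Appendix A.3. By Jensen's inequality, the one-step output $\bar f(0,1,X_0)$ has the same mean as the data and is smaller in convex order. So a correct mean with a contracted law is not special to Gaussian data. Part 3 shows that flow matching on the diagonal does not repair the contraction.

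**Intuition.** On a time grid, the loss becomes $\sum_kw_k\mathbb E|f_{k+1}(X_{k+1})-f_k(X_k)|^2$. With $w_{-1}=0$, its minimizer satisfies

$$f_k(X_k)=\frac{w_k\,\mathbb E[f_{k+1}(X_{k+1})\mid X_k]+w_{k-1}\,\mathbb E[f_{k-1}(X_{k-1})\mid X_k]}{w_k+w_{k-1}}.$$

This is the mean endpoint of a random walk. A clock moves up or down with odds $w_k:w_{k-1}$, the position is redrawn from the conditional law of the interpolant at the new time, and the walk stops when the clock reaches $u$. The clock never looks at the position, so the position always has the correct marginal. The walk is an exact sampler, and the network reports its mean. With a stopgrad on the later prediction, the clock would only move up.

**A loss for the whole kernel.** The same walk appears for every feature of the endpoint. We can therefore recover $K_{t,u}$ by applying the loss to enough features at once.

Fix $u$, and let $\xi$ be uniform on $[0,1]$ and independent of $X$. Any atomless noise, such as a Gaussian vector, is equivalent. A *generator* is a measurable map $g(t,x,\xi)$ that is $C^1$ in $(t,x)$, equals $x$ at $t=u$, and has $\mathbb E\int_0^u|\dot g|^2dt<\infty$.

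Let $\phi$ be the feature map of the Gaussian kernel $k(y,y')=b^2e^{-|y-y'|^2/2b^2}$, with any bandwidth $b>0$. The maximum mean discrepancy is $\operatorname{MMD}(\mu,\nu)=|\int\phi\,d\mu-\int\phi\,d\nu|$ (Gretton et al., 2012). Define

$$M^g_t=\mathbb E_\xi\,\phi(g(t,X_t,\xi)),\qquad J_u[g]=\int_0^uw(t)\,\mathbb E|\dot M^g_t|^2\,dt.$$

To estimate this loss, let $g,g'$ be two outputs at the same $(t,X_t)$ with independent noises $\xi,\xi'$, and put $z=g-g'$. Differentiating $k$ once in each argument gives

> $$J_u[g]=\int_0^uw(t)\,\mathbb E\Big[e^{-|z|^2/2b^2}\Big(\dot g\cdot\dot g'-\frac{(z\cdot\dot g)(z\cdot\dot g')}{b^2}\Big)\Big]dt.\tag{3}$$

If $g$ ignores its noise, then $z=0$ and $J_u[g]=L_u[g]$.

> **Theorem 2.** Under Assumption A, fix $u$ and let $M_t=\int\phi(y)K_{t,u}(X_t,dy)$. Let $J_u^*$ be the infimum of $J_u$ over generators. Then every generator satisfies
> $$J_u[g]-J_u^*=\int_0^uw(t)\,\mathbb E|\dot M_t^g-\dot M_t|^2dt.\tag{4}$$
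> For each $t\le u$, writing $K_t^g(x,\cdot)$ for the law of $g(t,x,\xi)$,
> $$\operatorname{MMD}^2(q_tK^g_t,\,q_u)\le\mathbb E\operatorname{MMD}^2\big(K^g_t(X_t,\cdot),K_{t,u}(X_t,\cdot)\big)\le G(t)\big(J_u[g]-J_u^*\big).\tag{5}$$

The proof is in Appendix A.5. Every minimizing sequence therefore converges to $K_{t,u}$, although a $C^1$ generator need not attain the infimum. Gaussian MMD metrizes weak convergence of probability measures (Sriperumbudur, 2016), so for $u=1$ the one-step samples converge in law to the data. For $w=1$, the bound reads

$$\operatorname{MMD}^2(\text{one-step samples},\ \text{data})\le\text{excess loss}.$$

The optimal kernels do not depend on the bandwidth. Composing them along any grid from $0$ to $1$ gives $K_{0,1}$, so sampling is exact for every number of steps.

**Computation.** One sample of (3) takes one interpolant draw and two Jacobian-vector products, both with tangent $(1,\dot X_t)$. Gradients pass through every term. Held-out values of the loss estimate (4) up to a constant shared by all models, so they can be used to compare checkpoints. The loss is convex under random mixing of generators, because $M^g$ is linear in the conditional law.

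The two noises must be independent. With $\xi'=\xi$, the loss is an average of deterministic losses, and almost every $g(\cdot,\cdot,\xi)$ is driven to $\bar f$.

## 4 What Do Stopgrads Buy?

An exact law does not require a stopgrad. We now ask how nearly deterministic the sampler can be made. Set $u=1$ and define

$$\delta(w)=\mathbb E|Y_1-\bar f(0,1,Y_0)|^2,\qquad s^2=\mathbb E|X_1-\mathbb EX_1|^2,\qquad R(w)=\frac{\sup w}{\inf w}.$$

The quantity $\delta$ is the variance that a deterministic network loses. Equivalently, it is the variance that the noise input must supply.

> **Theorem 3.** Under Assumption A, suppose that $X_0$ and $X_1$ are independent and $s>0$. Then
> $$\delta(w)\ge\frac{s^2}{\log(1+2R(w)A/s^2)},\qquad W_2\big(\operatorname{Law}\bar f(0,1,X_0),\,q_1\big)\ge\frac{\delta(w)}{2s}.$$

No path or weighting covered by the theorem makes the deterministic loss exact. For a fixed interpolant, Wasserstein error $\varepsilon s$ requires weights that vary by a factor exponential in $1/\varepsilon$.

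The order $1/\log R$ for $\delta$ is attained. Its constant is set by the term that SGFlow subtracts, evaluated at the true map:

$$c(t)=\mathbb E\big|\partial_xf^*(t,1,X_t)(\dot X_t-v(t,X_t))\big|^2,\qquad\ell=\int_0^1\sqrt{c(t)}\,dt.$$

**Assumption B.** Equation (1) with $u=1$ has a solution that is $C^1$ on $[0,1]\times\mathbb R^d$, and $\int_0^1c<\infty$.

If this solution is $L$-Lipschitz in $x$, then $\int c\le L^2A$. Let $D(w)=\mathbb E|Y_1-f^*(0,1,Y_0)|^2$ be the mean squared distance from the exact sampler to the ODE.

> **Theorem 4.** Suppose Assumption A holds.
>
> 1. Under Assumption B, $\delta(w)\le D(w)\le2\int_0^1\gamma c$. In particular, $w\propto e^{\lambda t}$ with $\lambda>0$ gives $D(w)\le\frac2\lambda\int_0^1c$.
> 2. Under Assumption B, taking infima over nondecreasing $w$ with $R(w)\le R$,
> $$\lim_{R\to\infty}(\log R)\inf_w\delta(w)=\lim_{R\to\infty}(\log R)\inf_wD(w)=2\ell^2.$$
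> 3. Without Assumption B, let $X$ be the linear interpolant between standard Gaussian noise and independent bounded data. Define $f^*(0,1,\cdot)$ as the $L^2(q_0)$ limit of $f^*(0,r,\cdot)$ as $r\uparrow1$. Then $D(e^{\lambda t})\to0$ as $\lambda\to\infty$.

Because the target is close to a map, the loss also controls individual samples.

**Corollary 5.** *Under Assumptions A and B, take $w=e^{\lambda(t-1)}$ with $\lambda>0$. Every generator with excess loss $\Delta=J_1[g]-J_1^*$ satisfies*

$$\mathbb E\min\big\{|g(0,X_0,\xi)-f^*(0,1,X_0)|^2,\ b^2\big\}\le\frac3\lambda\int_0^1c+3b\sqrt{\frac{e^\lambda\Delta}{\lambda}}.$$

The bound has no explicit dependence on dimension, but it pays the factor $e^\lambda$. Stopgrads reach the same sampler without exponential weights. For an embedding $N=M^g$ and a perturbation $H$ with $H_1=0$, consider the update

$$U_\lambda(N;H)=-\int_0^1\mathbb E[\dot N_t\cdot H_t]\,dt+\frac1\lambda\int_0^1\mathbb E[\dot N_t\cdot\dot H_t]\,dt.\tag{6}$$

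The first term is the Meanflow stopgrad update applied to the embedding, up to time weighting. The second is a small multiple of the full gradient for $w=1$.

**Proposition 6.** *Under Assumption A, let $K$ and $M$ correspond to $w=e^{\lambda t}$ with $\lambda>0$. Suppose $\hat g$ is stationary in a class $\mathcal C$ of generators, in the sense that $U_\lambda(M^{\hat g};M^g-M^{\hat g})\ge0$ for all $g\in\mathcal C$. Then, with $\eta^g=M^g-M$,*

$$\mathbb E\operatorname{MMD}^2\big(K_0^{\hat g}(X_0,\cdot),K_{0,1}(X_0,\cdot)\big)\le\frac\lambda2\inf_{g\in\mathcal C}\int_0^1\mathbb E\big|\eta^g_t-\dot\eta^g_t/\lambda\big|^2dt.$$

The hypothesis is the usual first-order condition when $\mathcal C$ is closed under mixing. The proof observes that (6) is half the first variation of the steeply weighted loss in the direction $e^{-\lambda t}H/\lambda$. Thus the stopgrad update is the limit, as $\lambda\to\infty$, of preconditioned gradients of losses with exact optima. The proofs for this section are in Appendix B.

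## 5 Gaussian Illustration

We solve the example of Goldstein et al. (2026) over all maps. Take independent $X_0\sim\mathcal N(0,1)$ and $X_1\sim\mathcal N(\mu,s^2)$, the linear interpolant, and $w=1$. With $\sigma_t^2=(1-t)^2+t^2s^2$, Appendix B.4 shows that

$$\bar f(t,u,x)=u\mu+\frac{a(t)}{a(u)}(x-t\mu),\qquad a(t)=1+\int_0^t\frac{dr}{\sigma_r^2}.\tag{7}$$

Since $a(1)=1+\pi/(2s)$, the deterministic optimum generates standard deviation $2s/(2s+\pi)$. For $s=1$ this is $0.389$. Goldstein et al. find about $0.41$ numerically within a two-parameter family.

The slopes in (7) telescope, so taking more deterministic steps leaves the error unchanged. The optimum of (3) has the same conditional mean and supplies the missing variance, which is $0.849$ for $s=1$.

## 6 Related Work

Boffi et al. (2024), Kim et al. (2026), Goldstein et al. (2026) and Shen et al. (2026) study the bias caused by the last term in (2). Theorem 1 identifies the resulting optimum, and Theorems 3 and 4 quantify its error. Shen et al. (2026) and Nath et al. (2026) prove convergence of stopgrad dynamics for regular velocities. Self-distillation without stopgrads also has the correct minimizer (Boffi et al., 2025), but it feeds a learned velocity into the model's own equation and is not convex.

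*Stochastic generators.* Moment matching networks minimize the MMD to the data directly (Li et al., 2015; Dziugaite et al., 2015). Distributional diffusion fits the posterior of the data with a scoring rule (De Bortoli et al., 2025). Both are exact without stopgrads. With independent endpoints, their one-step target is the whole data law, whereas ours can be concentrated near a map, which is what gives Corollary 5. Inductive moment matching compares generated marginals at nearby times against a stopped target (Zhou et al., 2025). Rapakoulias et al. (2026) learn reverse-SDE kernels with a conditional Meanflow model.

*Reinforcement learning.* The bias in (2) is an instance of the double sampling problem, and mixing stopped and full gradients as in (6) is due to Baird (1995). Feng et al. (2019) remove the bias with a kernel on pairs of data samples. Nguyen-Tang et al. (2021) use MMD with a stopped target to learn return distributions. Our loss draws the model noise twice and keeps the variance term.

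*Tools.* The link between energy minimizers and exit laws is classical, as is the truncation proof of the maximum principle (Doyle and Snell, 1984; Fukushima et al., 2011). Zhu et al. (2003) use this link for label propagation. Exponential time weights that recover causal dynamics appear in weighted energy-dissipation principles (Mielke and Stefanelli, 2011). The Cauchy–Schwarz argument that produces $\ell^2$ is that of thermodynamic length (Salamon and Berry, 1983), and Proposition 6 follows the proof of Céa's lemma. To our knowledge, the exact marginals of the Meanflow exit law, the loss (3), and the sharp rate are new.

## 7 Discussion and Limitations

**Optimization.** We prove statements about population losses and report no experiments. Convexity in the conditional law does not give convexity in network weights. Our loss also backpropagates through Jacobian-vector products, which Meanflow avoids.

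**Strength of the guarantee.** MMD is weak in high dimension. Corollary 5 gives a stronger metric, but needs Assumption B and an excess loss exponentially small in $\lambda$. Multistep exactness holds for the optimal kernels, and we do not bound the error from composing approximate ones.

**Time weights.** Assumption A excludes residual-dependent weighting. It also excludes densities that vanish at the endpoints, such as an untruncated logit-normal. Theorem 3 concerns the squared path loss, and does not rule out other scalar losses for deterministic maps.

## A Proofs for the Exact Sampler

### A.1 Definitions

Fix $u\in(0,1]$ and a separable Hilbert space $E$. Work on the probability space generated by $X$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the separable space $L^2(\Omega;E)$.

Let $\mathcal S$ be the Hilbert space of processes on $[0,u]$ with absolutely continuous paths and finite squared norm $\|H_u\|^2+\int_0^u\|\dot H_t\|^2dt$. Convergence in $\mathcal S$ implies convergence in $L^2(\Omega;E)$, uniformly in $t$.

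Call $H\in\mathcal S$ *smooth* if $H_t=h(t,X_t)$ with $h\in C^1([0,u]\times\mathbb R^d;E)$. Let $\mathcal H_u$ be the closure of the smooth processes, and let $\mathcal H_u^0$ be its subspace with $H_u=0$. For $H\in\mathcal H_u$, each $H_t$ is a function of $X_t$, since this property survives $L^2$ limits. Define

$$\mathcal E(F,H)=\int_0^uw\,\langle\dot F_t,\dot H_t\rangle\,dt,\qquad\mathcal E(H)=\mathcal E(H,H).$$

Cauchy–Schwarz gives

$$\|H_t\|^2\le G(t)\,\mathcal E(H)\qquad\text{for }H\in\mathcal H^0_u.\tag{8}$$

Call $F\in\mathcal H_u$ *harmonic* if $\mathcal E(F,H)=0$ for all $H\in\mathcal H_u^0$. The space $\mathcal H_u^0$ is complete under $\mathcal E$. By orthogonal projection, each $N\in\mathcal H_u$ therefore has a unique harmonic $F$ with $F_u=N_u$, and

$$\mathcal E(N)=\mathcal E(F)+\mathcal E(N-F).\tag{9}$$

We call $F$ the harmonic extension of $N_u$. The extension is linear and acts on each coordinate of $E$ separately.

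### A.2 Lemmas: admissible directions and a Green identity

**Lemma 7.**

1. *The space $\mathcal H_u$ is closed under multiplication by Lipschitz functions of $t$.*
2. *For $E=\mathbb R$, it is closed under composition with $C^1$ functions of bounded derivative.*
3. *Smooth processes that vanish near $u$ are dense in $\mathcal H^0_u$. Hence extension by zero maps $\mathcal H_u^0$ into $\mathcal H_{u'}^0$ for $u'\ge u$.*

*Proof.* The product $(\zeta,H)\mapsto\zeta H$ is continuous from $H^1(0,u)\times\mathcal S$ to $\mathcal S$. Approximating both factors by smooth ones proves part 1.

For part 2, let smooth $H^n$ converge to $H$, and pass to a subsequence that converges uniformly almost surely. If $\beta'$ is bounded and continuous, then $\beta'(H^n)\dot H^n\to\beta'(H)\dot H$ in $L^2$ by dominated convergence.

For part 3, take a smooth $\chi:[0,u]\to[0,1]$ that vanishes on $[0,u-\tau]$, equals one near $u$, and has $|\chi'|\le2/\tau$. If $H_u=0$, then

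$$\int_0^u\chi'^2\|H_t\|^2dt\le4\int_{u-\tau}^u\|\dot H_t\|^2dt.$$

So $(1-\chi)H\to H$ as $\tau\to0$. For fixed $\tau$, approximate $(1-\chi)H$ by $(1-\chi)H^n$ with $H^n$ smooth. ∎

**Lemma 8.** *Let $F$ be harmonic. For every $H\in\mathcal H_u$ and $t\le u$,*

$$\int_t^u\langle\dot F_r,H_r\rangle\,dr=\int_0^uw(r)G(r\vee t)\langle\dot F_r,\dot H_r\rangle\,dr.\tag{10}$$

*Consequently $\mathbb EF_t=\mathbb EF_u$ and*

$$\|F_u\|^2-\|F_t\|^2=2\int_0^uw(r)G(r\vee t)\|\dot F_r\|^2dr\ge0.\tag{11}$$

*If $F$ is scalar and $F_u\ge0$, then $F_t\ge0$.*

*Proof.* The process $r\mapsto G(r\vee t)H_r$ belongs to $\mathcal H_u^0$. Its derivative is $G(r\vee t)\dot H_r-\mathbf 1_{r>t}H_r/w(r)$, so harmonicity gives (10). Taking $H$ to be a deterministic constant gives the equality of means. Taking $H=F$ gives (11).

For positivity, choose $\beta\in C^1$ with bounded derivative, with $\beta=0$ on $[0,\infty)$ and $\beta'>0$ on $(-\infty,0)$. Then $\beta(F)\in\mathcal H_u^0$, so

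$$\int_0^uw\,\mathbb E[\beta'(F_r)\dot F_r^2]\,dr=0.$$

Hence $\beta'(F)\dot F=0$ almost everywhere. The paths of $\beta(F)$ are constant and end at zero, so $F_t\ge0$. ∎

### A.3 Theorem 1

**The kernels.** Suppose that $\psi(X_u)$ is the terminal value of a scalar process in $\mathcal H_u$, and let $F$ be its harmonic extension. Define $P_{t,u}\psi$ by $(P_{t,u}\psi)(X_t)=F_t$.

The domain contains all $C^1$ functions with bounded gradient, so it is dense in $L^2(q_u)$. By (11), $P_{t,u}$ extends to a contraction from $L^2(q_u)$ to $L^2(q_t)$. It fixes constants. By Lemma 8 and density, it preserves positivity and integrals.

It follows that $(B,B')\mapsto\int_BP_{t,u}\mathbf 1_{B'}\,dq_t$ is a nonnegative measure in each argument, with marginals $q_t$ and $q_u$. On Euclidean spaces, such a function extends to a probability measure on the product. Disintegrating it gives a probability kernel $K_{t,u}$ with

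$$P_{t,u}\psi(x)=\int\psi(y)K_{t,u}(x,dy),\qquad q_tK_{t,u}=q_u.\tag{12}$$

**The Markov property.** Let $F$ be harmonic on $[0,u]$, and let $t\le r\le u$. By Lemma 7(3), its restriction to $[0,r]$ is harmonic. Thus $P_{t,u}=P_{t,r}P_{r,u}$ on a dense set, and hence on $L^2(q_u)$. Together with (12), this makes the laws

$$q_{t_0}\otimes K_{t_0,t_1}\otimes\cdots\otimes K_{t_{n-1},t_n}$$

consistent. Kolmogorov's extension theorem gives $Y$ and proves part 1.

**Fixed terminal time.** By (12), the harmonic extension of $X_u$ is $F_t=\bar f(t,u,X_t)$. By Lemma 7(3), $F-X$ is a limit of smooth processes vanishing near $u$. Hence $\inf L_u=\mathcal E(F)$. Equations (9) and (8) now give part 2.

**The two-time loss.** The loss $\mathcal L_{\rm nosg}$ is the squared norm of $\dot f$ in $L^2(q\otimes\mathbb P)$. The map $\tilde f\mapsto\dot f$ is affine, and $\tilde f=0$ has finite loss. Along any minimizing sequence, $\dot f_n$ therefore converges in this space, and the limit is orthogonal to every admissible variation of finite norm.

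Along a subsequence, for almost every $u$, the process $f_n(t,u,X_t)$ then converges in $\mathcal H_u$ to some $F^u$ with terminal value $X_u$.

Fix a rational $r\in(0,1)$ and a smooth process $H_t=h(t,X_t)$ on $[0,r]$ with $h$ vanishing near $t=r$. Extend $h$ by zero. For $\zeta\in C_c^\infty(r,1)$, the variation $\zeta(u)h(t,x)/(u-t)$ of $\tilde f$ is $C^1$ and vanishes near the diagonal. Orthogonality gives

$$\int\zeta(u)p(u)\,\mathcal E(F^u,H)\,du=0.$$

So $\mathcal E(F^u,H)=0$ for almost every $u>r$. Let $H$ range over a countable dense family for each rational $r$. Lemma 7(3) shows that $F^u$ is harmonic for almost every $u$. This identifies the limit of $\dot f_n$ off the diagonal, and integrating (8) over $u$ proves part 3. ∎

### A.4 Lemma: generators reach the harmonic kernel

Now let $E$ be the feature space of $k$. We have $|\phi(y)|=b$ and $|D\phi(y)z|=|z|$. By (12), $M$ is the harmonic extension of $\phi(X_u)$.

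For a generator $g$ and almost every $\xi$, the process $\phi(g(t,X_t,\xi))$ is smooth. Its norm in $\mathcal S$ is square integrable in $\xi$. Its average $M^g$ therefore lies in $\mathcal H_u$, with

$$M^g_u=\phi(X_u),\qquad\dot M^g_t=\mathbb E_\xi[D\phi(g)\dot g].$$

This also justifies (3).

**Lemma 9.** *The process $M$ lies in the closure $\mathcal G$ of $\{M^g:g\text{ a generator}\}$ in $\mathcal H_u$.*

*Proof.* Splitting the range of $\xi$ lets us mix generators. So $\mathcal G$ is convex, and hence weakly closed. We will use the following consequence three times: if a sequence in $\mathcal G$ has bounded energy and converges in $L^2(dt\otimes\mathbb P)$, then its limit is in $\mathcal G$.

**Step 1: smooth mixture weights.** Take points $y_1,\dots,y_n$ and a smooth process $a(t,X_t)$, where $a$ has values in the probability simplex. Let $\chi:[0,u]\to[0,1]$ be smooth and equal to one near $u$. We claim that

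$$N_t=\chi(t)\phi(X_t)+(1-\chi(t))\sum_{i=1}^na_i\,\phi(y_i)\tag{13}$$

belongs to $\mathcal G$.

Put $y_0=x$ and $m_i=\chi+(1-\chi)(a_1+\dots+a_i)$, so that $m_0=\chi$. Let $S$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define

$$g^\epsilon(t,x,\xi)=x+\sum_{i=0}^{n-1}S\Big(\frac{\xi-m_i(t,x)}\epsilon\Big)(y_{i+1}-y_i).$$

This is a generator, and it equals $x$ near $t=u$. As $\epsilon\to0$, it tends to $x$ with probability $\chi$ and to $y_i$ with probability $(1-\chi)a_i$. So $M^{g^\epsilon}\to N$ by bounded convergence. Since $\int S'=1$,

$$|\dot M_t^{g^\epsilon}|\le\mathbb E_\xi|\dot g^\epsilon|\le|\dot X_t|+|\chi'||y_1-X_t|+\sum_{i=1}^{n-1}|\dot m_i||y_{i+1}-y_i|.$$

The right side is square integrable and independent of $\epsilon$. This proves the claim.

**Step 2: general mixture weights.** Let $a\in\mathcal H_u$ be any simplex-valued process, and take smooth $a^j\to a$. Let $\Pi_j$ be mollifications of the projection onto the simplex. They are smooth, 1-Lipschitz and simplex-valued, and they converge uniformly to the projection. The processes $\Pi_j(a^j)$ have bounded energy and converge to $a$ in $L^2$. So (13) belongs to $\mathcal G$ for this $a$ as well.

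**Step 3: harmonic mixture weights.** Take a smooth nonnegative partition of unity made of integer translates of one compactly supported function, and rescale it to the lattice $\eta\mathbb Z^d$. Compose it with a bounded, smooth, 1-Lipschitz map $T_\eta$, chosen so that $T_\eta(x)\to x$ as $\eta\to0$. This gives a finite partition of unity $\psi_i$, with associated lattice points $y_i$.

The maps $\phi_\eta=\sum_i\psi_i\phi(y_i)$ converge pointwise and boundedly to $\phi$. They are Lipschitz uniformly in $\eta$, because

$$D\phi_\eta(x)=\sum_i\big(\phi(y_i)-\phi(T_\eta x)\big)\,D\psi_i(x)$$

has boundedly many nonzero terms, each of size $O(\eta)\cdot O(1/\eta)$.

Let $a_i$ be the harmonic extension of $\psi_i(X_u)$. By Lemma 8 and linearity, $a$ takes values in the simplex. The process $M^\eta=\sum_ia_i\phi(y_i)$ is the harmonic extension of $\phi_\eta(X_u)$. By (9), its energy is at most $\mathcal E(\phi_\eta(X))$, which is bounded. By (11),

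$$\sup_t\|M^\eta_t-M_t\|\le\epsilon_\eta:=\|\phi_\eta(X_u)-\phi(X_u)\|\to0.$$

Take the cutoff $\chi$ from Lemma 7 with $\tau=\epsilon_\eta+\eta$, and put $Z=\phi(X)-M^\eta$. By Step 2, $M^\eta+\chi Z\in\mathcal G$. On $[u-\tau,u]$ we have $\|Z_t\|\le\epsilon_\eta+C\sqrt\tau$, so $\int\chi'^2\|Z_t\|^2dt$ stays bounded. Thus $M^\eta+\chi Z$ has bounded energy and converges to $M$ in $L^2$. ∎

### A.5 Theorem 2

Equation (9) gives $J_u[g]=\mathcal E(M)+\mathcal E(M^g-M)$. By Lemma 9, $J_u^*=\mathcal E(M)$, which proves (4).

The middle term of (5) is $\|M^g_t-M_t\|^2$, so the second inequality follows from (8). By (12), $\mathbb EM_t=\int\phi\,dq_u$. The first inequality is therefore Jensen's. ∎

## B Proofs for the Price of Determinism

Here $u=1$ and $F_t=\bar f(t,1,X_t)$, except in B.4. Since $\bar f$ is a conditional mean, (11) gives

$$\delta=\|X_1\|^2-\|F_0\|^2=2\int_0^1\gamma\,\|\dot F_t\|^2dt.\tag{14}$$

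### B.1 Theorem 3

The variable $F_0$ has mean $\mathbb EX_1$ and total variance $s^2-\delta$. It is independent of $X_1$, so

$$\|F_1-F_0\|^2=2s^2-\delta\ge s^2.$$

Thus $F$ is not constant in time, and both $\delta$ and $\mathcal E(F)$ are positive. For any $\alpha>0$, Cauchy–Schwarz and $G'=-1/w$ give

$$\|F_1-F_0\|^2\le\int_0^1w(G+\alpha)\|\dot F_t\|^2dt\int_0^1\frac{dt}{w(G+\alpha)}=\Big(\frac\delta2+\alpha\,\mathcal E(F)\Big)\log\Big(1+\frac{G(0)}\alpha\Big).$$

Choose $\alpha=\delta/(2\mathcal E(F))$. By (9), $G(0)\mathcal E(F)\le G(0)\mathcal E(X)\le R(w)A$. With $\rho=\delta/s^2\in(0,1]$ and $\kappa=R(w)A/s^2$, we obtain

$$\frac2\rho-1\le\log\Big(1+\frac{2\kappa}\rho\Big)\le\log(1+2\kappa)+\log\frac1\rho\le\log(1+2\kappa)+\frac1\rho-1.$$

This is the first claim. The distance $W_2$ is at least the difference of the total standard deviations, and $s-\sqrt{s^2-\delta}\ge\delta/(2s)$. ∎

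### B.2 Theorem 4

**Part 1.** Let $F^*_t=f^*(t,1,X_t)$. By (1), $\dot F^*_t=(\partial_xf^*)(\dot X_t-v)$. Hence $F^*\in\mathcal H_1$ and $\|\dot F_t^*\|^2=c(t)$. Moreover, $\dot F_t^*$ is orthogonal to every square-integrable function of $X_t$. In particular, $\|F_t^*\|=\|X_1\|$ for all $t$, and $\langle F_t,\dot F_t^*\rangle=0$.

Put $\delta^*=2\int\gamma c$ and $D_t=\mathbb E|Y_1-f^*(t,1,Y_t)|^2$. Expanding the square and then using (10),

$$D_t=2\|X_1\|^2-2\langle F_t,F_t^*\rangle=2\int_t^1\langle\dot F_r,F_r^*\rangle\,dr=2\int_0^1w(r)G(r\vee t)\langle\dot F_r,\dot F_r^*\rangle\,dr.$$

Since $w(r)G(r\vee t)\le\gamma(r)$, Jensen's inequality, Cauchy–Schwarz and (14) give

$$\|F_t-F_t^*\|^2\le D_t\le\sqrt{\delta\,\delta^*}.\tag{15}$$

The conditional mean minimizes squared error, so $\delta\le D_0=D$. Together with (15), this gives $\delta\le\delta^*$ and then $D\le\delta^*$. For $w\propto e^{\lambda t}$ we have $\gamma\le1/\lambda$.

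**Part 2, upper bound.** Let $\beta$ be a positive continuous probability density on $[0,1]$. Put $\Lambda=\log R$ and $w(t)=\exp(\Lambda\int_0^t\beta)$. Then

$$\Lambda\gamma(t)=\Lambda\int_t^1\exp\Big(-\Lambda\int_t^r\beta\Big)dr$$

is at most $1/\min\beta$, and tends to $1/\beta(t)$ for $t<1$. Hence $\Lambda\delta^*\to2\int c/\beta$.

Choose continuous $\beta_j\ge0$ that converge to $\sqrt c$ in $L^1$ and almost everywhere, and take $\beta\propto\beta_j+\epsilon$. By dominated convergence,

$$\int\frac c\beta\longrightarrow(\ell+\epsilon)\int\frac c{\sqrt c+\epsilon}\le(\ell+\epsilon)\ell.$$

Letting $\epsilon\to0$ gives $\limsup(\log R)\inf_wD\le2\ell^2$.

**Part 2, lower bound.** Take $R\to\infty$ and nondecreasing weights with $R(w)\le R$ along which $\delta\log R$ stays bounded. Then $\delta\to0$. Monotonicity gives $\gamma\le1$, so $\delta^*\le2\int c$. By (15), $F_t\to F_t^*$ in $L^2$, uniformly in $t$.

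For $r<1$, Cauchy–Schwarz gives

$$\Big(\int_0^r\|\dot F_t\|dt\Big)^2\le\frac\delta2\int_0^r\frac{dt}\gamma=\frac\delta2\log\frac{G(0)}{G(r)}\le\frac\delta2\log\frac R{1-r}.$$

The integral on the left is the length of a curve in $L^2$. Length is lower semicontinuous under uniform convergence, so

$$\liminf\delta\log R\ge2\Big(\int_0^r\sqrt c\Big)^2.$$

Let $r\uparrow1$. Since $\delta\le D$, both limits in part 2 follow.

**Part 3.** We first prove a comparison bound. Let $H\in\mathcal H_1$ have $H_1=X_1$. Put $e=F-H$ and $B=\int_0^1\|\mathbb E[\dot H_t\mid X_t]\|dt$. Apply (10) with $e$ as the test process. Since $\langle\dot F,\dot e\rangle\ge-\frac14\|\dot H\|^2$ and $e_1=0$,

$$\tfrac12\|e_t\|^2\le\tfrac14\int_0^1\gamma\|\dot H_r\|^2dr+\int_t^1\langle\dot H_r,e_r\rangle\,dr.$$

The last integral is at most $B\sup_r\|e_r\|$, because $e_r$ is a function of $X_r$. Therefore

$$\sup_t\|F_t-H_t\|\le2B+\Big(\tfrac12\int_0^1\gamma\|\dot H_r\|^2dr\Big)^{1/2}.\tag{16}$$

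For bounded data and $r<1$, the velocity is smooth on $[0,r]\times\mathbb R^d$. Its Jacobian

$$\partial_xv=\frac{t\operatorname{Cov}(X_1\mid X_t=x)}{(1-t)^3}-\frac I{1-t}$$

is bounded there. So $f^*(t,r,\cdot)$ is $C^1$, has bounded Jacobian, and carries $q_t$ to $q_r$. The curve $r\mapsto f^*(0,r,X_0)$ is $\sqrt A$-Lipschitz in $L^2$. Its limit $T=f^*(0,1,X_0)$ therefore exists and has law $q_1$.

Set $H_t=f^*(t,r,X_t)$ for $t\le r$ and $H_t=X_t$ afterwards. Lemma 7(3), applied to $H-X$, gives $H\in\mathcal H_1$. Here $B\le(1-r)\sqrt A$. For $w=e^{\lambda t}$, the last term of (16) vanishes as $\lambda\to\infty$, so

$$\limsup_{\lambda\to\infty}\|F_0-T\|\le3(1-r)\sqrt A.$$

Let $r\uparrow1$. Then $F_0\to T$, and $D=2\|T\|^2-2\langle F_0,T\rangle\to0$. ∎

### B.3 Corollary 5 and Proposition 6

**Corollary 5.** Let $T=f^*(0,1,X_0)$. The quantity $|\phi(y)-\phi(T)|^2=2b^2-2\phi(y)\cdot\phi(T)$ is affine in $\phi(y)$. It lies between $\frac23\min\{|y-T|^2,b^2\}$ and $|y-T|^2$. Comparing its expectations under $K_0^g$ and $K_{0,1}$ gives

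$$\tfrac23\,\mathbb E\min\{|g-T|^2,b^2\}\le D+2b\|M^g_0-M_0\|.$$

Now use Theorem 4(1), inequality (5), and $G(0)\le e^\lambda/\lambda$. ∎

**Proposition 6.** For $w=e^{\lambda t}$, we have $U_\lambda(N;H)=\mathcal E(N,e^{-\lambda t}H/\lambda)$. Hence $U_\lambda(M;H)=0$ for all $H\in\mathcal H_1^0$.

Put $e=M^{\hat g}-M$ and $\eta=\eta^g$. Stationarity gives $U_\lambda(e;e)\le U_\lambda(e;\eta)$. With Young's inequality, this becomes

$$\frac12\|e_0\|^2+\frac1\lambda\int\|\dot e\|^2\le\int\Big\langle\dot e,\frac{\dot\eta}\lambda-\eta\Big\rangle\le\frac1\lambda\int\|\dot e\|^2+\frac\lambda4\int\Big\|\eta-\frac{\dot\eta}\lambda\Big\|^2.$$

Cancel the common term and take the infimum over $g$. ∎

### B.4 The Gaussian example

Let $Z_t=X_t-t\mu$ and $F_t=a(t)Z_t$. Then $\ddot Z_t=0$ and $\mathbb E[\dot Z_t\mid X_t]=(\sigma_t^2)'Z_t/(2\sigma_t^2)$. Since $\sigma_t^2a'=1$ and $a(0)=a'(0)=1$,

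$$\mathbb E[\ddot F_t\mid X_t]=\frac{(\sigma_t^2a')'}{\sigma_t^2}Z_t=0,\qquad\mathbb E[\dot F_0\mid X_0]=(a'(0)-a(0))X_0=0.$$

For $H\in\mathcal H^0_u$, integration by parts gives

$$\mathcal E(F,H)=-\langle\dot F_0,H_0\rangle-\int_0^u\langle\ddot F_t,H_t\rangle\,dt=0.$$

So $u\mu+F_t/a(u)$ is the harmonic extension of $X_u$, which proves (7). Finally, the substitution $r=t/(1-t)$ gives

$$\int_0^1\frac{dt}{\sigma_t^2}=\int_0^\infty\frac{dr}{1+s^2r^2}=\frac\pi{2s}.\qquad∎$$
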